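\documentclass[runningheads]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumitem}
\usepackage[margin=1.4in]{geometry}

\newcommand{\gf}{\mathcal{GF}}
\newcommand{\gnf}{\mathcal{GNF}}
\newcommand{\ugf}{\mathcal{UGF}}
\newcommand{\ugn}{\mathcal{UGN}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fU}{\mathfrak{U}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\Pos}{pos}
\DeclareMathOperator{\Neg}{neg}

\begin{document}

\title{Uniform Guarded Negation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Interpolation and Small Models beyond the Uniform Guarded Fragment}
\institute{}
\maketitle

\begin{abstract}
We introduce the uniform guarded negation fragment, a logic of relational formulas with at most one free variable, whose sentences lie strictly between the uniform guarded fragment and the guarded fragment in expressive power. We prove that it has Craig and Lyndon interpolation, with interpolants of doubly exponential size, and that this size is in general necessary. We also prove that it has the exponential model property and a \textsc{NExpTime}-complete satisfiability problem. The uniform guarded fragment itself turns out to lack Craig interpolation, and under mild closure conditions the new logic is its least extension with interpolation for formulas with at most one free variable. These results refute one conjecture of Jaakkola and confirm another.
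\end{abstract}

\section{Introduction}

The guarded fragment $\gf$ of Andr\'eka, van Benthem and N\'emeti \cite{ABN} consists of the first-order formulas in which every block of quantifiers is relativised to an atom. It retains much of the good behaviour of modal logic, at a higher computational price. Its satisfiability problem is \textsc{2ExpTime}-complete \cite{Gradel}, and its satisfiable sentences have models of doubly exponential size, but in general no smaller ones \cite{BGO,Fiuk,Gradel}.

One property of modal logic that $\gf$ loses is the Craig interpolation property (CIP) \cite{HM}. This property asks that every entailment $\varphi\models\psi$ can be split as $\varphi\models\chi\models\psi$, where $\chi$ belongs to the same logic and uses only the relation symbols shared by $\varphi$ and $\psi$.

Interpolation can be restored by moving to a larger logic. The guarded negation fragment $\gnf$ \cite{BCS} has CIP \cite{BBC}, and Benedikt, ten Cate and Vanden Boom \cite{BCV} showed how to compute its interpolants. Moreover, ten Cate and Comer \cite{CC} proved that, under natural closure conditions, $\gnf$ is the least extension of $\gf$ with CIP. Interpolation can also be restored by moving to a smaller logic, such as the two-variable guarded fragment \cite{HM} or the guarded ordered logics \cite{BJ}.

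Our starting point is the work of Jaakkola \cite{Jaakkola}, who studied the restrictions of $\gf$ given by two conditions of Hella and Kuusisto \cite{HK}. Roughly, a formula is \emph{uniform} if its boolean combinations only join non-unary formulas that have the same variables, and it is \emph{one-dimensional} if no block of quantifiers leaves two variables free. Jaakkola proved that the uniform one-dimensional guarded fragment $\ugf_1$ has CIP, and that satisfiability for the larger uniform guarded fragment $\ugf$ is \textsc{NExpTime}-complete. He conjectured that $\ugf$ has CIP as well, and that it has the exponential model property. For the one-dimensional guarded fragment the latter property is due to Kiero\'nski \cite{Kieronski}.

In this paper we extend both of Jaakkola's theorems to a single logic which is strictly more expressive than $\ugf$. The \emph{uniform guarded negation fragment} $\ugn$ keeps uniformity, but it guards negations instead of quantifiers. As in \cite{Jaakkola}, equality is available and there are no constants. The formulas of $\ugn$ have at most one free variable, while their subformulas may have any number. Unlike $\gnf$, this logic is still expressively contained in $\gf$.

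Our first main result is that $\ugn$ has CIP, also in Lyndon's stronger form, with interpolants of doubly exponential length (Theorem \ref{thm:cip}). When the entailment is in $\ugf_1$, the proof gives an interpolant in $\ugf_1$, so we recover Jaakkola's theorem together with a size bound and control of polarities. The interpolants can be computed in doubly exponential time, and doubly exponential length is necessary already for entailments in $\ugf$ (Theorem \ref{thm:size}).

The step from $\ugf$ to $\ugn$ cannot be avoided. We show that $\ugf$ does not have CIP, which refutes the first conjecture (Proposition \ref{prop:failure}). In fact $\ugn$ is contained in every extension of $\ugf$ that has CIP for formulas with at most one free variable and is closed under boolean connectives, quantification of that variable and renaming of relation symbols (Theorem \ref{thm:least}).

Our second main result is that $\ugn$ has the exponential model property, and hence a \textsc{NExpTime}-complete satisfiability problem (Theorem \ref{thm:small}). In particular, the second conjecture is true.

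Two of our techniques come from earlier work on $\gnf$. We read interpolants off an elimination procedure, as in \cite{BCV}. The interpolants obtained there are only guaranteed to lie in $\gnf$, and our task is to show that uniform formulas suffice. The proof of minimality uses the idea from \cite{CC} of replacing a variable by a unary predicate.

Section \ref{sec:prelim} defines the logics and gives the counterexample for $\ugf$. Section \ref{sec:types} develops a method for building models, which we apply to interpolation in Section \ref{sec:cip}. Section \ref{sec:least} proves minimality, and Section \ref{sec:complexity} deals with small models and the cost of interpolation. We end with two open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Vocabularies are finite and consist of relation symbols of positive arity. Structures $\fA,\fB,\fU$ have non-empty domains $A,B,U$. The \emph{support} of a tuple is the set of its entries. A \emph{fact} of $\fA$ is an expression $R(\overline a)$ with $\overline a\in R^{\fA}$, and its support is that of $\overline a$. We write $\fA\models\eta[g]$ if $\eta$ holds under the assignment $g$. The image of $g$ is $\im g$, and $fg$ denotes composition.

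For a finite set $X$ of variables, an \emph{$X$-atom} is a formula $R(\overline x)$ whose set of variables is exactly $X$, and $\exists X$ quantifies all the variables of $X$. The symbols $\forall$, $\to$ and $\leftrightarrow$ are abbreviations. The sets $\Pos(\eta)$ and $\Neg(\eta)$ consist of the relation symbols which occur in $\eta$ under an even, respectively odd, number of negations. Equality does not count as a relation symbol. A logic \emph{expresses} $\eta$ if it contains an equivalent formula with no additional relation symbols.

\subsection{Syntax of uniform fragments}

We first restate the fragments of \cite{Jaakkola} as a grammar. The sets $\ugf(X)$ are the least sets such that $\ugf(X)$ is closed under $\neg,\land,\lor$ and contains
\begin{itemize}
\item $\top$, $\bot$, the equalities between variables of $X$ and the $X$-atoms;
\item the formulas of $\ugf(Y)$, for every $Y\subseteq X$ with $|Y|\le 1$;
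\item the formulas $\exists Y(\alpha\land\eta)$, where $Y\neq\emptyset$ is disjoint from $X$, the guard $\alpha$ is an atom or an equality whose set of variables is $X\cup Y$, and $\eta\in\ugf(X\cup Y)$.
\end{itemize}
The logic $\ugf$ is the union of these sets. Allowing the last rule only for $|X|\le1$ gives $\ugf_1$.

\begin{definition}\label{def:ugn}
The \emph{$X$-formulas} are defined simultaneously for all finite sets $X$ of variables by the following rules.
\begin{enumerate}
\item $\top$, $\bot$, the equalities between variables of $X$ and the $X$-atoms are $X$-formulas.
\item If $\eta$ and $\zeta$ are $X$-formulas, then so are $\eta\land\zeta$ and $\eta\lor\zeta$.
\item If $Y\ne\emptyset$ is disjoint from $X$ and $\zeta$ is an $(X\cup Y)$-formula, then $\exists Y\zeta$ is an $X$-formula.
\item If $\zeta$ is an $X$-formula, then so is $\alpha\land\neg\zeta$ for every $X$-atom $\alpha$. If $|X|\le1$, then so is $\neg\zeta$.
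\item (Lifting) If $Y\subsetneq X$ and $|Y|\le1$, then every $Y$-formula is an $X$-formula.
\end{enumerate}
We call $X$ the \emph{context} of an $X$-formula. A formula is \emph{small} if its context has at most one element. The logic $\ugn$ consists of the small formulas.
\end{definition}

A formula always comes with a derivation by these rules. Its subformulas are the formulas in that derivation, and each subformula $\eta$ carries its context $X_\eta$. The number of subformulas is at most linear in the length.

\begin{example}\label{ex:main}
The sentence
\[\exists x\exists y\,(\exists z\,G(x,y,z)\land\exists z\,H(x,y,z))\]
belongs to $\ugn$, although no atom guards the pair $x,y$. On the other hand, the rules do not generate $\exists x\exists y\exists z\,(G(x,y,z)\land\neg R(x,y))$. The formulas built from atoms with $\land$ and $\exists$ alone, without lifting, are hierarchical conjunctive queries in the sense of \cite{DS}.
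\end{example}

Apart from its small subformulas, an $X$-formula can only inspect facts which contain the values of all the variables in $X$. The next lemma records the forms of this observation that we need. For an $X$-formula $\eta$ with $|X|\ge2$, let $\eta^\circ$ be the result of replacing by $\bot$ all relational atoms and all formulas $\alpha\land\neg\zeta$ that are not inside a small subformula. Thus $\eta^\circ$ is built with $\land,\lor,\exists$ from $\top$, $\bot$, equalities and small formulas. We call these small formulas the \emph{components} of $\eta^\circ$. They occur in $\eta$ outside all negations.

\begin{lemma}\label{lem:local}
Let $\eta$ be an $X$-formula with $|X|\ge2$, and let $g:X\to A$ and $f:A\to B$.
\begin{enumerate}[label=(\alph*)]
\item $\eta^\circ\models\eta$.
\item If $\fA\models\eta[g]$, and no fact of $\fA$ with a symbol from $\Pos(\eta)$ has a support containing $\im g$, then $\fA\models\eta^\circ[g]$.
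\item If $\fA\models\eta^\circ[g]$ and $f$ preserves the truth of the components of $\eta^\circ$, then $\fB\models\eta^\circ[fg]$.
\item Suppose that $f$ is a bijection which preserves, in both directions, the small subformulas of $\eta$ and the statements $R(\overline a)$ whose support contains $\im g$. Then $\fA\models\eta[g]$ iff $\fB\models\eta[fg]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item (a) holds because $\land,\lor,\exists$ are monotone. For (c), note that every map preserves equalities and that preservation is inherited through $\land,\lor,\exists$. An atom of $\eta$ which is not inside a small subformula contains all the variables of $X$. Under an extension of $g$ it therefore refers to a tuple whose support contains $\im g$. In (b) this makes all the outermost replaced formulas false. In (d) it gives the atomic case of an induction on $\eta$, whose other cases are immediate.
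\qed
\end{proof}

\begin{proposition}\label{prop:inclusions}
Every formula of $\ugf(X)$ with $|X|\le1$ can be translated in polynomial time into an equivalent formula of $\ugn$. The translation preserves $\Pos$ and $\Neg$ and increases the number of subformulas by at most a constant factor. For formulas of $\ugf_1$, all existential subformulas of the translation are small. Furthermore, $\gf$ expresses every formula of $\ugn$.
\end{proposition}
\begin{proof}
All boolean connectives are allowed in small contexts, so only the formulas $\exists Y(\alpha\land\eta)$ in which $\alpha$ has at least two variables need attention. We treat them from the outside in. If $\alpha$ is $y=z$, we substitute $y$ for $z$ in $\eta$, renaming bound variables if necessary. The result lies in $\ugf(\{y\})$ and can be lifted. If $\alpha$ is relational, we put the top-level boolean combination of $\eta$ into negation normal form and replace each of its literals $\neg\zeta$ by $\alpha\land\neg\zeta$. The new copies of $\alpha$ have the polarity of the old one. This translation has the stated properties.

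For the last claim we show by induction that $\gf$ expresses every $X$-formula. The only non-trivial case is $\exists Y\zeta$ with $|X\cup Y|\ge2$. Let $\gamma$ say that some fact with a symbol of $\zeta$ contains the values of all the variables in $X\cup Y$. By Lemma \ref{lem:local}(a,b),
\[\exists Y\zeta\ \equiv\ \exists Y(\gamma\land\zeta)\lor\exists Y\zeta^\circ.\]
The first disjunct is a finite disjunction of formulas
\[\exists Y\exists\overline z\,\Big(R(\overline z)\land\bigwedge_{y\in X\cup Y}y=z_{\iota(y)}\land\zeta\Big),\]
where $\iota$ maps variables to argument positions of $R$. In each class of equated variables choose a representative, from $X$ if possible, and substitute it for the others. What remains is a guarded formula together with equalities between variables of $X$. In the second disjunct, treat the components as atoms, pass to a disjunction of conjunctive queries and eliminate equalities in the same way. Each remaining quantifier can then be moved onto a conjunction of formulas in its own variable $y$, and guarded by $y=y$.
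\qed
\end{proof}

\subsection{Interpolation}

\begin{definition}
An \emph{interpolant} for $\varphi\models\psi$ is a formula $\chi$ such that $\varphi\models\chi\models\psi$ and every relation symbol and free variable of $\chi$ is shared by $\varphi$ and $\psi$. It is a \emph{Lyndon interpolant} if in addition $\Pos(\chi)\subseteq\Pos(\varphi)\cap\Pos(\psi)$ and $\Neg(\chi)\subseteq\Neg(\varphi)\cap\Neg(\psi)$. A logic has \emph{CIP} if it contains an interpolant for each entailment between two of its formulas that have no free variable other than $x$.
\end{definition}

In \cite{Jaakkola} interpolants are required for sentences only. The uniform guarded fragment fails even this weaker requirement.

\begin{proposition}\label{prop:failure}
There is an entailment between sentences of $\ugf$ which has no interpolant in $\ugf$.
\end{proposition}
\begin{proof}
Let
\begin{align*}
\varphi:={}&\exists x\exists y\,(R(x,y)\land\exists z\,G(x,y,z)\land\exists z\,H(x,y,z)),\\
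\psi:={}&\forall x\forall y\forall z\,(G(x,y,z)\to(P(x)\leftrightarrow P(y)))\\
&\land\forall x\forall y\forall z\,(H(x,y,z)\to(P(x)\leftrightarrow\neg P(y))).
\end{align*}
Then $\varphi\models\neg\psi$. Let $\fA$ have the elements $a,b,c,d$ and the facts $G(a,b,c)$ and $H(a,b,d)$. Let $\fB$ have the elements $a_i,b_i,c_i,d_i$ and the facts $G(a_i,b_i,c_i)$ and $H(a_i,b_{1-i},d_i)$, for $i\in\{0,1\}$. Setting $R=\{(a,b)\}$ expands $\fA$ to a model of $\varphi$, and setting $P=\{a_0,b_0\}$ expands $\fB$ to a model of $\psi$. An interpolant must therefore distinguish $\fA$ from $\fB$.

Let $h:B\to A$ be the surjective homomorphism which erases indices. Call $Z\subseteq B$ live if $|Z|\le1$ or $Z$ is the support of a fact. If $Z$ is live, then $h$ is injective on $Z$, and every fact of $\fA$ whose support contains $h(Z)$ is the image of a fact of $\fB$ whose support contains $Z$. It follows by induction on $\eta\in\ugf(X)$ over $\{G,H\}$ that
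\[\fB\models\eta[g]\iff\fA\models\eta[hg]\qquad\text{whenever $\im g$ is live.}\]
Indeed, atoms and equalities are covered by the two properties of $h$. A guarded witness in $\fB$ has a live image and is mapped to a guarded witness in $\fA$. A guarded witness in $\fA$ lifts to an extension of $g$ with a live image. Taking $X=\emptyset$, we see that no sentence of $\ugf$ distinguishes the two structures.
\qed
\end{proof}

The sentence of Example \ref{ex:main} is an interpolant for this entailment.

\section{Types and labellings for $\ugn$}\label{sec:types}

In this section we give sufficient conditions for a structure assembled from local descriptions to satisfy those descriptions. Fix $\varphi\in\ugn$. Let $\cl(\varphi)$ consist of the subformulas of $\varphi$, the formula $x_1=x_2$ and an atom $R(x_1,\dots,x_k)$ for each symbol $R$ of $\varphi$. Let $n=O(|\varphi|)$ bound both $|\cl(\varphi)|$ and the sizes of the contexts in $\cl(\varphi)$.

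The \emph{$1$-type} of $a\in A$ is the set of formulas of $\cl(\varphi)$ which hold in $\fA$ when all their variables are assigned the value $a$. The \emph{profile} of $\fA$ is the set of $1$-types of its elements.

\begin{definition}
Let $c$ be a finite set and $h:c\to A$. The \emph{$\varphi$-type} realised by $(\fA,h)$ consists of the profile of $\fA$ and the set
\[\{(\eta,g)\mid\eta\in\cl(\varphi),\ g:X_\eta\to c,\ \fA\models\eta[hg]\}.\]
A \emph{type over $c$} is a $\varphi$-type realised by some such pair. It is \emph{injective} if $h$ is injective.
\end{definition}

Injectivity is determined by the type, since equality belongs to $\cl(\varphi)$. We write $R(\overline u)\in t$ if the realisations of $t$ satisfy $R(h(\overline u))$, and $t|d$ for the restriction of $t$ to $d\subseteq c$, which has the same profile. A type over $\emptyset$ is determined by its profile, and a type over a singleton by its profile and a $1$-type. There are at most $2^n$ many $1$-types, and $2^{2^{O(n\log n)}}$ types over any set of size at most $n$.

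\begin{definition}
Let $t$ be an injective type over $c$. A \emph{demand} of $t$ is a pair $(\exists Y\zeta,g)\in t$ such that $\im g=c$ and $t$ contains no pair $(\zeta,g')$ with $g'\supseteq g$. A \emph{solution} of this demand is an injective type $t'$ over a set $d\supsetneq c$ such that $t'|c=t$ and $(\zeta,g')\in t'$ for some $g'\supseteq g$ with $\im g'=d$.
\end{definition}

Note that $|d|\le n$. Every realisation of $t$ extends to a realisation of some solution: take a witness for $\exists Y\zeta$ and give a name to each of its new elements.

\begin{definition}\label{def:labelling}
Let $\sigma^+$ and $\sigma^-$ be sets of relation symbols of $\varphi$. A \emph{$(\sigma^+,\sigma^-)$-labelling} of a structure $\fU$ consists of a family of finite subsets of $U$, called \emph{cells}, a subfamily of \emph{active} cells, and a type $t_c$ over each cell $c$, subject to the following conditions.
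\begin{enumerate}[label=(L\arabic*),leftmargin=*]
\item The empty set and all singletons are active cells, and $t_c|(c\cap d)=t_d|(c\cap d)$ for all cells $c$ and $d$.
\item If $c$ is active, then $t_c$ is injective, and each of its demands is solved by the type $t_d$ of some active cell $d$.
\item If $R\in\sigma^+$, the support of $\overline u$ is an active cell $c$ and $R(\overline u)\in t_c$, then $\fU\models R(\overline u)$.
\item If $R\in\sigma^-$ and $\fU\models R(\overline u)$, then the support of $\overline u$ is an active cell $c$ and $R(\overline u)\in t_c$.
\end{enumerate}
\end{definition}

By (L1), all types in a labelling have the same profile. The type of a cell may list facts on proper subsets of the cell which are absent from $\fU$. Uniformity is what makes this harmless.

\begin{lemma}\label{lem:truth}
Consider a $(\sigma^+,\sigma^-)$-labelling of $\fU$. Let $\eta\in\cl(\varphi)$ and $g:X_\eta\to U$.
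\begin{enumerate}[label=(\alph*)]
\item Suppose that $\Pos(\eta)\subseteq\sigma^+$, $\Neg(\eta)\subseteq\sigma^-$ and $c=\im g$ is an active cell. If $(\eta,g)\in t_c$, then $\fU\models\eta[g]$.
\item Suppose that $\Pos(\eta)\subseteq\sigma^-$, $\Neg(\eta)\subseteq\sigma^+$ and $c\supseteq\im g$ is a cell. If $\fU\models\eta[g]$, then $(\eta,g)\in t_c$.
\end{enumerate}
\end{lemma}
\begin{proof}
We prove both items by simultaneous induction on $\eta$. By (L1), it is enough to establish the conclusion of (b) for one cell containing $\im g$.

The cases of $\top,\bot,\land,\lor$ are immediate. For equalities, (a) uses the injectivity of $t_c$ and (b) is trivial. Atoms are covered by (L3) and (L4). If $\eta$ is obtained from a small formula $\xi$ by lifting or by negation, then the image of the restriction of $g$ to $X_\xi$ is an active cell, so the claim follows from (L1) and the induction hypothesis.

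Let $\eta=\alpha\land\neg\zeta$. In (a), the atom $\alpha$ holds in $\fU$ by (L3). Since $(\zeta,g)\notin t_c$, item (b) for $\zeta$ shows that $\zeta$ fails. In (b), the fact $\alpha[g]$ has support exactly $d=\im g$. By (L4), $d$ is an active cell and $(\alpha,g)\in t_d$. Since $\zeta$ fails in $\fU$, item (a) for $\zeta$ gives $(\zeta,g)\notin t_d$. Hence $(\eta,g)\in t_d$.

Let $\eta=\exists Y\zeta$. In (a), there is an extension $g'$ of $g$ such that $d=\im g'$ is an active cell and $(\zeta,g')\in t_d$. This follows from (L2) if $(\eta,g)$ is a demand, and it holds with $d=c$ otherwise. By induction $\fU\models\zeta[g']$.

In (b), choose $g'\supseteq g$ with $\fU\models\zeta[g']$. If some cell $d$ contains $\im g'$, then $(\zeta,g')\in t_d$ by induction, and so $(\eta,g)\in t_d$. Suppose that no cell contains $\im g'$. Then $|\im g'|\ge2$, and (L4) together with Lemma \ref{lem:local}(b) gives $\fU\models\zeta^\circ[g']$. Let $(\fA,h)$ realise $t_c$. Since all types have the same profile, we can extend $h$ to a map $f:U\to A$ such that each $f(u)$ has the $1$-type specified by $t_{\{u\}}$. The components of $\zeta^\circ$ satisfy the polarity assumption of (b), so by induction $f$ preserves their truth. By Lemma \ref{lem:local}(c,a) we get $\fA\models\zeta[fg']$. Thus $\fA\models\eta[hg]$, which means that $(\eta,g)\in t_c$.
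\qed
\end{proof}

\section{$\ugn$ has CIP}\label{sec:cip}

Let $\varphi$ and $\psi$ be $\{x\}$-formulas; by lifting, this includes sentences. To treat them symmetrically, put $\varphi_0:=\varphi$, $\varphi_1:=\neg\psi$ and
\[\rho_i:=\Pos(\varphi_i)\cap\Neg(\varphi_{1-i})\qquad(i\in\{0,1\}).\]
A Lyndon interpolant may use the symbols of $\rho_0$ positively and those of $\rho_1$ negatively. Let $n$ be as in Section \ref{sec:types} for both $\varphi_0$ and $\varphi_1$, and fix a set $V$ of $n$ variables which contains $x$. Structures in this section interpret the symbols of both formulas.

The plan is to eliminate pairs of types that can be told apart in the shared vocabulary, and to build a joint model from any pair that remains. A \emph{triple} over $c\subseteq V$ has the form $(i,t_0,t_1)$, where $i\in\{0,1\}$, each $t_j$ is a $\varphi_j$-type over $c$, and $t_i$ is injective. The triple is \emph{guarded} if $t_i$ contains a $c$-atom whose symbol is in $\rho_i$. We proceed in rounds until nothing changes. In each round we eliminate the triples $(i,t_0,t_1)$ over $c$ that meet one of the following conditions, where ``eliminated'' refers to earlier rounds.
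\begin{enumerate}[label=(E\arabic*),leftmargin=*]
\item The type $t_i$ contains a $c$-atom $\alpha$ with a symbol from $\rho_i$, and $t_{1-i}$ either does not contain $\alpha$ or is not injective.
\item The triple is guarded or $|c|\le1$, and $(1-i,t_0,t_1)$ is an eliminated triple.
\item For some $d\subsetneq c$ with $|d|\le1$, the triple $(i,t_0|d,t_1|d)$ is eliminated.
\item There is a demand of $t_i$ such that every triple $(i,t'_0,t'_1)$ in which $t'_i$ solves this demand and $t'_{1-i}|c=t_{1-i}$ is eliminated.
\end{enumerate}
A triple \emph{survives} if it is never eliminated. Survival is invariant under renaming of variables, so we may also speak of surviving triples over arbitrary sets of size at most $n$.

A \emph{separator} for a triple $(i,t_0,t_1)$ over $c$ is a $c$-formula $\chi$ with $\Pos(\chi)\subseteq\rho_i$ and $\Neg(\chi)\subseteq\rho_{1-i}$ which is true in all realisations of $t_i$ and false in all realisations of $t_{1-i}$.

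\begin{lemma}\label{lem:separator}
Every eliminated triple $(i,t_0,t_1)$ has a separator $\chi_{(i,t_0,t_1)}$ of length $2^{2^{O(n\log n)}}$.
\end{lemma}
\begin{proof}
We define the separators by recursion on the round of elimination. For (E1) we take $\alpha$ if $\alpha\notin t_{1-i}$. Otherwise we take $\alpha\land\neg\,y=z$, where $y,z\in c$ are distinct variables identified by $t_{1-i}$. For (E2), let $\chi'$ be the separator of $(1-i,t_0,t_1)$. We take $\neg\chi'$ if $|c|\le1$, and otherwise $\alpha\land\neg\chi'$, where $\alpha$ witnesses that the triple is guarded. For (E3) we lift the separator of the restricted triple.

For (E4) we take
\begin{equation}\label{eq:exists}
\bigvee_{t'_i}\ \exists(d\setminus c)\bigwedge_{t'_{1-i}}\chi_{(i,t'_0,t'_1)}.
\end{equation}
Here $t'_i$ ranges over the solutions of the demand over sets $d\subseteq V$, and $t'_{1-i}$ ranges over all $\varphi_{1-i}$-types over the same $d$ which restrict to $t_{1-i}$, injective or not. This is a $c$-formula with the required polarities. A realisation of $t_i$ extends to a realisation of some $t'_i$, where all the corresponding conjuncts are true. Any extension to $d$ of a realisation of $t_{1-i}$ realises some $t'_{1-i}$, and falsifies the corresponding conjunct. So (\ref{eq:exists}) is a separator.

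To bound the length, unfold the recursion into a tree of triples. Rounds decrease along a branch, so no triple occurs twice on it. All triples in the tree have the same pair of profiles, and hence at most $2(n4^n+1)$ triples on a branch have $|c|\le1$. Consecutive triples with $|c|\ge2$ are linked by (E2) or (E4). The former cannot link three triples in a row, and the latter enlarges $c$, so a run of such triples has length at most $2n$. The tree therefore has height $2^{O(n)}$. Its branching is at most the number $N=2^{2^{O(n\log n)}}$ of triples, and the separator has length $N^{2^{O(n)}}=2^{2^{O(n\log n)}}$.
\qed
\end{proof}

\begin{lemma}\label{lem:amalgam}
Suppose that a triple $(0,t_0,t_1)$ over $\{x\}$ survives, and that $t_j$ contains $\varphi_j$ for $j=0,1$. Then $\varphi_0\land\varphi_1$ is satisfiable.
\end{lemma}
\begin{proof}
We construct a family of cells. Each cell $c$ carries a $\varphi_0$-type $t_{0,c}$ and a $\varphi_1$-type $t_{1,c}$, and is declared $i$-active for one or both values of $i$. We maintain the following invariant.
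\begin{quote}
If $c$ is $i$-active, then $(i,t_{0,c},t_{1,c})$ is a surviving triple. If moreover this triple is guarded or $|c|\le1$, then $c$ is also $(1-i)$-active.
\end{quote}
The second requirement is compatible with the first. Indeed, if a surviving triple $(i,t_{0,c},t_{1,c})$ is guarded or has $|c|\le1$, then $t_{1-i,c}$ is injective, by (E1) or trivially, and so $(1-i,t_{0,c},t_{1,c})$ survives by (E2). Also, by (E3), the restrictions of a surviving triple to sets of size at most one survive.

We start with the cells $\{x\}$ and $\emptyset$, which carry $t_0,t_1$ and their restrictions and are active for both sides. In one step we choose an $i$-active cell $c$ and a demand of $t_{i,c}$. Since (E4) does not apply, there is a surviving triple $(i,t'_0,t'_1)$ over some $d\supsetneq c$ which extends both types of $c$ and in which $t'_i$ solves the demand. We rename $d\setminus c$ to consist of fresh elements and add $d$ as an $i$-active cell with these types. We make it $(1-i)$-active too if the invariant requires this. For each $u\in d\setminus c$ we add the cell $\{u\}$, with the restricted types, active for both sides. We schedule the steps so that every demand of $t_{i,c}$, for every $i$-active cell $c$, is eventually treated.

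Let $U$ be the union of the cells. For a tuple $\overline u$ with support $c$ we define
\[\fU\models R(\overline u)\iff\text{for some $i$: $R\in\Pos(\varphi_i)$, $c$ is an $i$-active cell and $R(\overline u)\in t_{i,c}$.}\]
Fix $j\in\{0,1\}$. We claim that the cells, the $j$-active cells and the types $t_{j,c}$ form a $(\Pos(\varphi_j),\Neg(\varphi_j))$-labelling of $\fU$.

Condition (L1) is preserved in each step, because $d$ meets the set of older elements exactly in $c$ and its types extend those of $c$. Conditions (L2) and (L3) hold by construction. For (L4), let $R\in\Neg(\varphi_j)$ and let $R(\overline u)$ be a fact with support $c$ which was contributed by side $i$. If $i=j$, there is nothing to prove. If $i\neq j$, then $R\in\rho_i$, so the triple $(i,t_{0,c},t_{1,c})$ is guarded. By the invariant $c$ is $j$-active, and $R(\overline u)\in t_{j,c}$ because (E1) does not apply.

By Lemma \ref{lem:truth}(a), the element $x$ satisfies both $\varphi_0$ and $\varphi_1$ in $\fU$.
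\qed
\end{proof}

\begin{theorem}\label{thm:cip}
Let $\varphi,\psi\in\ugn$ have no free variable other than $x$, let $m=|\varphi|+|\psi|$, and suppose that $\varphi\models\psi$. Then there is a Lyndon interpolant in $\ugn$ of length $2^{2^{O(m\log m)}}$. The same statement holds with $\ugf_1$ in place of $\ugn$.
\end{theorem}
\begin{proof}
For $j=0,1$, let $t_j$ range over the $\varphi_j$-types over $\{x\}$ which contain $\varphi_j$. Since $\varphi_0\land\varphi_1$ is unsatisfiable, Lemma \ref{lem:amalgam} shows that all the triples $(0,t_0,t_1)$ are eliminated. Put
\[\chi:=\bigvee_{t_0}\bigwedge_{t_1}\chi_{(0,t_0,t_1)}.\]
An element satisfying $\varphi$ realises some $t_0$ and hence satisfies $\chi$. An element satisfying $\neg\psi$ realises some $t_1$ and hence falsifies every disjunct. Thus $\varphi\models\chi\models\psi$. If $x$ is not free in $\psi$, we replace $\chi$ by $\exists x\chi$; otherwise, if $x$ is not free in $\varphi$, we replace it by $\forall x\chi$. The polarities and the length are given by Lemma \ref{lem:separator}, as $n=O(m)$.

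If $\varphi,\psi\in\ugf_1$, we first translate them by Proposition \ref{prop:inclusions}, after which we still have $n=O(m)$. All existential subformulas are small, so types over sets with at least two elements have no demands. Hence (E4) is only used with $|c|\le1$. Moreover, a separator over a set $d$ with $|d|\ge2$ comes from (E1), (E2) or (E3), so it either has a $d$-atom as a conjunct or is a lifted small formula.

It remains to guard the quantifiers in (\ref{eq:exists}). If $|d|=1$, we use an equality $y=y$, as we do for the final quantifier on $x$. If some separator in the conjunction has a $d$-atom as a conjunct, that atom serves as the guard. Otherwise all conjuncts are lifted small formulas, and each quantifier $\exists y$ can be moved onto the conjuncts in the variable $y$ and guarded by $y=y$. The result is in $\ugf_1$, has the same polarities and is longer by at most a constant factor.
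\qed
\end{proof}

\begin{corollary}
On sentences, $\ugn$ is strictly more expressive than $\ugf$ and strictly less expressive than $\gf$.
\end{corollary}
\begin{proof}
The inclusions are given by Proposition \ref{prop:inclusions}. They are strict because interpolation for sentences holds in $\ugn$, while it fails in $\ugf$ by Proposition \ref{prop:failure} and in $\gf$ by \cite{HM}.
\qed
\end{proof}

\section{$\ugn$ is the least extension of $\ugf$ with CIP}\label{sec:least}

Throughout this section $\cL$ is a set of first-order formulas with no free variable other than $x$, which is closed under $\neg$, $\land$, $\exists x$ and injective renaming of relation symbols. We assume that $\cL$ has CIP and expresses all formulas of $\ugf(\{x\})$. By the previous sections, the $\{x\}$-formulas of $\ugn$ form such a set.

Call a formula $\theta$ \emph{projective} if it is equivalent to $\exists\overline R\,\theta'$, where $\theta'\in\cL$ and $\overline R$ lists the relation symbols of $\theta'$ that do not occur in $\theta$. We will use the following standard consequence of CIP.

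\begin{lemma}\label{lem:delta}
If $\theta$ and $\neg\theta$ are projective, then $\cL$ expresses $\theta$.
\end{lemma}
\begin{proof}
Let $\theta\equiv\exists\overline R\,\theta'$ and $\neg\theta\equiv\exists\overline S\,\theta''$, with $\overline R$ and $\overline S$ renamed apart. Then $\theta'\models\neg\theta''$. An interpolant $\chi$ uses only symbols of $\theta$, and therefore $\exists\overline R\,\theta'\models\chi\models\neg\exists\overline S\,\theta''$. So $\chi\equiv\theta$.
\qed
\end{proof}

Given a negation-free $X$-formula $q$, let $q^G$ be the result of replacing each subformula $\exists Y\zeta$ by $\exists Y(\alpha\land\zeta)$, where $\alpha$ is an $X_\zeta$-atom with a fresh symbol. Then $q^G\in\ugf(X)$ and $q^G\models q$. The two formulas are equivalent when the fresh symbols $\overline G$ are interpreted as full relations.

\begin{lemma}\label{lem:positive}
The logic $\cL$ expresses every negation-free $\{x\}$-formula.
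\end{lemma}
\begin{proof}
A \emph{piece} with context $X$ is a formula $\exists Z(\alpha\land\bigwedge_{z\in Z}P_z(z))$, where $\alpha$ is an $(X\cup Z)$-atom and the $P_z$ are unary symbols. For $Z=\emptyset$ this is just $\alpha$. Pieces belong to $\ugf(X)$. Say that a formula has \emph{rank} at most $k$ if it is built from pieces, equalities, $\top$ and $\bot$ by $\land$, $\lor$, lifting and at most $k$ quantifiers over single variables. After splitting its quantifier blocks, every negation-free formula has a finite rank. We prove by induction on $k$ that $\cL$ expresses the $\emptyset$-formulas and the $\{x\}$-formulas of rank at most $k$.

An $\emptyset$-formula of rank at most $k$ is a positive boolean combination of $\top$, $\bot$, pieces and sentences $\exists y\,q'$, where $q'$ is a $\{y\}$-formula of rank less than $k$. After renaming $y$ to $x$, the induction hypothesis and the closure conditions show that $\cL$ expresses it.

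Now let $q$ be an $\{x\}$-formula of rank at most $k$, and assume that $x$ is not bound in it. Following \cite{CC}, we trade $x$ for a fresh unary symbol $P$. Remove $x$ from all contexts, replace $x=x$ by $\top$, and replace $x=y$ and $y=x$ by $P(y)$ for all other variables $y$. In every piece in which $x$ occurs, add $x$ to $Z$ and add the conjunct $P(x)$. The result $q^P$ is an $\emptyset$-formula of rank at most $k$, so $\cL$ expresses it by the previous paragraph.

If $P(x)$ holds, then each replaced formula implies its replacement, and so $q$ implies $q^P$. If $P$ holds of $x$ alone, then each replaced formula is equivalent to its replacement. Consequently
\[\neg q\equiv\exists P\,(P(x)\land\neg q^P)\qquad\text{and}\qquad q\equiv\exists\overline G\,q^G.\]
By Lemma \ref{lem:delta}, $\cL$ expresses $q$.
\qed
\end{proof}

\begin{theorem}\label{thm:least}
Let $\cL$ be a set of first-order formulas with no free variable other than $x$, closed under $\neg$, $\land$, $\exists x$ and injective renaming of relation symbols. If $\cL$ has CIP and expresses all formulas of $\ugf(\{x\})$, then it expresses all formulas of $\ugn$ with no free variable other than $x$.
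\end{theorem}
\begin{proof}
We use induction on the number of negations in an $\{x\}$-formula $\theta$. The base case is Lemma \ref{lem:positive}. Otherwise choose an innermost negation. It belongs to a subformula $\nu$ of the form $\alpha\land\neg q$ or $\neg q$, with some context $X$, where $q$ is negation-free. If $X=\emptyset$, then
\[\theta\equiv(q\land\theta[\nu/\bot])\lor(\neg q\land\theta[\nu/\top]),\]
and the induction hypothesis applies.

Suppose that $X\ne\emptyset$. If $\nu=\neg q$ and $X=\{y\}$, let $\alpha$ stand for $y=y$. Let $\beta$ be an $X$-atom with a fresh $|X|$-ary symbol $S$. By induction $\cL$ expresses $\theta':=\theta[\nu/\beta]$. The definition $\delta:=\forall X(\beta\leftrightarrow\nu)$ is equivalent to
\[\forall X(\beta\to\alpha)\ \land\ \neg\exists X(\beta\land q)\ \land\ \exists\overline G\,\forall X(\alpha\to\beta\lor q^G).\]
The first conjunct, and the third without its prefix $\exists\overline G$, are sentences of $\ugf$. The second is expressed in $\cL$ by Lemma \ref{lem:positive}. Since $\theta\equiv\exists S(\delta\land\theta')$ and $\neg\theta\equiv\exists S(\delta\land\neg\theta')$, both $\theta$ and $\neg\theta$ are projective. Lemma \ref{lem:delta} completes the proof.
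\qed
\end{proof}

\section{Complexity of $\ugn$}\label{sec:complexity}

\subsection{Small models}

Solving a demand enlarges a cell, and cells have at most $n$ elements. Hence exponentially many cells suffice to solve all the demands that arise from one cell, as long as we disregard those of the new singletons. To handle the singletons we overlay many copies of such finite configurations, so that no two copies share more than one element. For this we use the classical fact, essentially due to Erd\H{o}s and Tur\'an \cite{ET}, that a parabola is a Sidon set.

\begin{lemma}\label{lem:parabola}
Let $p$ be an odd prime and let $K_1,\dots,K_r$ be disjoint subsets of the field $\F_p$. For $z\in\F_p^2$ define $e_{j,z}:K_j\to\F_p^2$ by $e_{j,z}(v)=z+(v,v^2)$. These maps are injective, and if $(j,z)\neq(j',z')$, then the images of $e_{j,z}$ and $e_{j',z'}$ share at most one point.
\end{lemma}
\begin{proof}
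Injectivity is clear. Suppose that $e_{j,z}(v)=e_{j',z'}(v')$ and $e_{j,z}(w)=e_{j',z'}(w')$, where $v\neq w$. Subtracting gives $v-w=v'-w'\neq0$ and $v^2-w^2=v'^2-w'^2$. Hence $v+w=v'+w'$, and so $v=v'$. It follows that $j=j'$ and $z=z'$.
\qed
\end{proof}

\begin{lemma}\label{lem:smalltypes}
Let $\varphi$ and $n$ be as in Section \ref{sec:types}. Every $\varphi$-type over a set of size at most $n$ is realised in a structure of size $2^{O(n^2\log n)}$.
\end{lemma}
\begin{proof}
Let $t$ be such a type and let $\Pi$ be its profile. The type of $(\fA,h)$ is determined by $h$ and the type of the inclusion map of $\im h$, so we may assume that $t$ is injective.

Given an injective type $s$ over a set $c$ of size at most $n$, we build a \emph{block} as follows. Its initial cells are all the subsets of $c$, with the restrictions of $s$ as their types. For every cell and every demand of its type we choose a solution, rename its new elements to be fresh, and add it as a cell. The added cells are treated in the same way. As in the proof of Lemma \ref{lem:amalgam}, the types of any two cells agree on their intersection. A cell has at most $n^{n+1}$ demands, and the sizes of cells increase strictly up to at most $n$. So the process ends with at most $2^n(n^{n+1}+1)^n$ cells.

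We build one block for $t$, and for each $\pi\in\Pi$ one block for the type over a singleton with $1$-type $\pi$ and profile $\Pi$. Each element $v$ of a block has a well-defined $1$-type $\pi(v)\in\Pi$. Altogether the blocks have $2^{O(n^2\log n)}$ elements, so we can identify their underlying sets with disjoint subsets $K_1,\dots,K_r$ of $\F_p$, for an odd prime $p=2^{O(n^2\log n)}$.

Let $U:=\Pi\times\F_p^2$. For every $j$ and $z$, the map $v\mapsto(\pi(v),e_{j,z}(v))$ places a \emph{copy} of the $j$th block in $U$. By Lemma \ref{lem:parabola}, two different copies share at most one element. The cells of $U$ are the cells of all the copies, with their types, and they are all active. They include $\emptyset$. They also include every singleton $\{(\pi,z)\}$, which is the initial singleton of a suitable copy of the block for $\pi$.

Cells from different copies meet in at most one element. On this intersection both types are determined by $\Pi$ and, if there is an element, by its first coordinate. Hence the types are well defined and (L1) holds. Condition (L2) holds inside each copy. We let $R(\overline u)$ be true in $\fU$ iff the support of $\overline u$ is a cell $c$ and $R(\overline u)\in t_c$. This gives a $(\sigma,\sigma)$-labelling, where $\sigma$ is the vocabulary of $\varphi$.

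Both items of Lemma \ref{lem:truth} now apply to every $\eta\in\cl(\varphi)$. Thus, whenever $c=\im g$ is a cell, we have $\fU\models\eta[g]$ iff $(\eta,g)\in t_c$. In particular $(\pi,z)$ has $1$-type $\pi$, so $\fU$ has profile $\Pi$. Since all subsets of the domain of $t$ are cells of its block, any copy of that block realises $t$. Finally, $|U|\le2^np^2$.
\qed
\end{proof}

\begin{theorem}\label{thm:small}
Every satisfiable sentence of $\ugn$ or $\ugf$ of length $m$ has a model of size $2^{O(m^2\log m)}$. The satisfiability problem of $\ugn$ is \textsc{NExpTime}-complete.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:smalltypes} to the type over $\emptyset$ of a model. For $\ugf$ we first use Proposition \ref{prop:inclusions}, which keeps $n=O(m)$. To decide satisfiability, we guess a structure of size $M=2^{O(n^2\log n)}$ and evaluate the sentence in time polynomial in $M^n$. Kiero\'nski \cite{Kieronski} proved that satisfiability is \textsc{NExpTime}-hard already for $\ugf_1$, and this transfers to $\ugn$ by Proposition \ref{prop:inclusions}.
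\qed
\end{proof}

It follows that entailment in $\ugn$ is the same over finite and over arbitrary structures, so Theorem \ref{thm:cip} also holds in the finite.

\subsection{The cost of interpolation}

We finish by showing that doubly exponential interpolants cannot be avoided. As in Gr\"adel's lower bound for $\gf$ \cite{Gradel}, we store $2^k$ bits on two elements.

Fix $k\ge1$. Let $R$ be binary and $C$ ternary, let $T,Q,Q'$ have arity $k+2$, and let $T',S,M,D$ have arity $k+3$. For a $k$-tuple $\overline y$ of variables, $E\langle\overline y\rangle$ stands for $E(u,v,\overline y)$ or $E(u,v,\overline y,z)$, according to the arity of $E$. We identify a word $w\in\{0,1\}^k$ with the tuple obtained by writing $u$ for $0$ and $v$ for $1$. Let
\[\theta_k:=\exists u\exists v\exists z\,\Big(R(u,v)\land C(u,v,z)\land\bigwedge_{w\in\{0,1\}^k}(T\langle w\rangle\leftrightarrow T'\langle w\rangle)\Big).\]

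\begin{lemma}\label{lem:forced}
There are sentences $\varphi_k,\psi_k\in\ugf$ of length $O(k^2)$ such that $\varphi_k\models\neg\psi_k$ and every interpolant for this entailment is equivalent to $\theta_k$.
\end{lemma}
\begin{proof}
For $1\le j\le k$, the $k$-tuples
\[\ell_j=(y_1,\dots,y_{j-1},u,v,\dots,v)\quad\text{and}\quad\ell_j^+=(y_1,\dots,y_{j-1},v,u,\dots,u)\]
describe one step of a binary counter. Below, $\forall$ without variables denotes the universal closure. For symbols $E,E'$ and a literal $\beta$ put
\begin{align*}
\mathrm{inc}(E):={}&\textstyle\bigwedge_j\forall(E\langle\ell_j\rangle\to E\langle\ell_j^+\rangle),\\
\mathrm{cmp}(E,E',\beta):={}&\forall(R(u,v)\to E\langle0^k\rangle)\land\mathrm{inc}(E)\\
&\land\forall\big(E\langle\overline y\rangle\to(T\langle\overline y\rangle\to\forall z(E'\langle\overline y\rangle\to\beta))\big)\\
&\land\forall\big(E\langle\overline y\rangle\to(\neg T\langle\overline y\rangle\to\forall z(E'\langle\overline y\rangle\to\neg\beta))\big).
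\end{align*}
The second sentence forces $E\langle w\rangle$ for all words $w$ whenever $R(u,v)$ holds. For such $u,v$ it therefore makes $\beta$ agree with $T\langle w\rangle$ wherever $E'\langle w\rangle$ holds. Let
\begin{align*}
\varphi_k:={}&\exists u\exists v\big(R(u,v)\land\exists z(C(u,v,z)\land S\langle0^k\rangle)\big)\land\mathrm{inc}(S)\land\mathrm{cmp}(Q,S,T'\langle\overline y\rangle),\\
\psi_k:={}&\forall\big(R(u,v)\to\forall z(C(u,v,z)\to M\langle0^k\rangle)\big)\land\textstyle\bigwedge_j\forall(M\langle\ell_j\rangle\to D\langle\ell_j\rangle\lor M\langle\ell_j^+\rangle)\\
&\land\forall(M\langle1^k\rangle\to D\langle1^k\rangle)\land\mathrm{cmp}(Q',D,\neg T'\langle\overline y\rangle).
\end{align*}
These sentences belong to $\ugf$, and their shared symbols are $R,C,T,T'$.

In a model of $\varphi_k$, the witnesses for the first conjunct satisfy $S\langle w\rangle$ for all $w$, and so they witness $\theta_k$. Conversely, if $a,b,c$ witness $\theta_k$, then $\varphi_k$ holds when $Q$ is the full relation and $S=\{a\}\times\{b\}\times\{a,b\}^k\times\{c\}$.

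In a model of $\psi_k$, every triple satisfying $R(u,v)\land C(u,v,z)$ satisfies $D\langle w\rangle$ for some $w$. At this word $T$ and $T'$ disagree, so $\theta_k$ fails. Conversely, suppose that $\theta_k$ fails. Let $Q'$ be the full relation, and let $D\langle\overline y\rangle$ hold iff $T\langle\overline y\rangle$ and $T'\langle\overline y\rangle$ disagree. Let $M$ be the least relation such that $M\langle w\rangle$ holds whenever $D\langle w'\rangle$ holds for some word $w'\ge w$ in the binary order. Then $\psi_k$ holds.

Thus $\exists Q\exists S\,\varphi_k\equiv\theta_k$ and $\exists Q'\exists M\exists D\,\psi_k\equiv\neg\theta_k$, which proves the lemma.
\qed
\end{proof}

\begin{lemma}\label{lem:lower}
Every sentence of $\ugn$ over $\{R,C,T,T'\}$ which is equivalent to $\theta_k$ has at least $2^{2^k}/3^{k+3}$ distinct subformulas.
\end{lemma}
\begin{proof}
Let $\chi$ be a sentence with fewer subformulas. We will construct structures $\fA$ and $\fB$ which agree on $\chi$ but not on $\theta_k$.

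Let $W$ be the set of subsets of $\{0,1\}^k$. For each $s\in W$ take a structure $K_s$ with elements $a$, $b$ and $z_r$ for $r\in W$. Writing words with the letters $a,b$, its facts are
\begin{itemize}
\item $R(a,b)$, and $T(a,b,w)$ for $w\in s$;
\item for every $r\neq s$, the fact $C(a,b,z_r)$ and the facts $T'(a,b,w,z_r)$ for $w\in r$.
\end{itemize}
The element $z_s$ occurs in no fact of $K_s$. Identify the domains of these structures with disjoint subsets of $\F_p$, for a large odd prime $p$. Let $\fA$ be the union of all their copies in $\F_p^2$ given by Lemma \ref{lem:parabola}. A fact which contains two elements of a copy belongs to that copy, and hence $\fA\not\models\theta_k$. All translations of $\F_p^2$ are automorphisms of $\fA$, so every small formula has a constant truth value in $\fA$.

For a subformula $\eta$ of $\chi$ and a surjection $\mu:X_\eta\to\{1,2,3\}$, write $(a_1,a_2,a_3)_\mu$ for the assignment $y\mapsto a_{\mu(y)}$. Let $W(\eta,\mu)$ be the set of those $r\in W$ for which $\fA\models\eta[(a,b,z_r)_\mu]$, where $a,b,z_r$ are taken from a copy of some $K_s$ with $s\neq r$. The facts containing these three elements depend only on $r$. So by Lemma \ref{lem:local}(d), applied to any permutation of $A$ that maps one such triple to another, the choice of $s$ and of the copy does not matter.

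If $|X_\eta|>k+3$, then $\eta$ has no relational atoms outside its small subformulas. Then $\eta=\eta^\circ$, and by Lemma \ref{lem:local}(c) the set $W(\eta,\mu)$ is $\emptyset$ or $W$. The number of the remaining pairs $(\eta,\mu)$ is less than $2^{2^k}=|W|$. We can therefore fix $s\in W$ such that no set $W(\eta,\mu)$ equals $\{s\}$.

Fix a copy of $K_s$, with elements $a,b$ and $z_r$. Let $\fB$ be obtained from $\fA$ by adding the facts $C(a,b,z_s)$ and $T'(a,b,w,z_s)$ for $w\in s$. Then $\fB\models\theta_k$. Call an assignment \emph{critical} if its image is $\{a,z_s\}$, $\{b,z_s\}$ or $\{a,b,z_s\}$. We claim that for every subformula $\eta$ of $\chi$ and every non-critical $g:X_\eta\to A$,
\[\fA\models\eta[g]\iff\fB\models\eta[g].\]
For $\eta=\chi$ this proves the lemma.

We use induction on $\eta$. The only case that is not immediate is $\eta=\exists Y\zeta$, when $\zeta$ holds in one of the two structures under a critical extension $g'$ of $g$. Then either $|\im g|\le1$ or $\im g=\{a,b\}$. By the induction hypothesis, the small subformulas of $\zeta$ have the same constant truth values in both structures.

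Suppose that $\fA\models\zeta[g']$. No fact of $\fA$ contains $\im g'$, so Lemma \ref{lem:local}(b,c,a), applied to the identity map, gives $\fB\models\zeta[g']$.

Suppose that $\fB\models\zeta[g']$. Take the elements $a',b',z'_s$ of a copy of some $K_{s'}$ with $s'\neq s$, and a permutation $f$ of $A$ which maps $a,b,z_s$ to them. The facts of $\fB$ containing $\im g'$ are exactly the added ones, and $f$ maps them onto the facts of $\fA$ containing $\im fg'$. By Lemma \ref{lem:local}(d), $\fA\models\zeta[fg']$, and hence $\fA\models\eta[fg]$. If $|\im g|\le1$, then a translation takes $fg$ to $g$, so $\fA\models\eta[g]$. If $\im g=\{a,b\}$, then $g'=(a,b,z_s)_\mu$ for a surjection $\mu$, and we have just shown that $s\in W(\zeta,\mu)$. By the choice of $s$, this set contains some $r\neq s$. The assignment $(a,b,z_r)_\mu$ extends $g$ and satisfies $\zeta$ in $\fA$, so again $\fA\models\eta[g]$.
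\qed
\end{proof}

\begin{theorem}\label{thm:size}
The interpolants of Theorem \ref{thm:cip} can be computed in time $2^{2^{m^{O(1)}}}$. On the other hand, for every $k\ge1$ there is an entailment between sentences of $\ugf$ of length $O(k^2)$ all of whose interpolants in $\ugn$ have at least $2^{2^k}/3^{k+3}$ distinct subformulas.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:smalltypes} we can list all types over subsets of $V$ by inspecting all structures of size $2^{O(n^2\log n)}$, of which there are doubly exponentially many. Running the elimination procedure and writing out the separators then takes doubly exponential time. The lower bound follows from Lemmas \ref{lem:forced} and \ref{lem:lower}.
\qed
\end{proof}

\section{Conclusions}

We have seen that the uniform guarded fragment lacks interpolation, and that guarding negations instead of quantifiers repairs this. The resulting logic remains inside $\gf$, has the exponential model property and has a satisfiability problem no harder than that of $\ugf_1$. We mention two questions that remain open.

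The first is whether there is a greatest logic between $\ugf$ and $\gf$ which has CIP and satisfies the closure conditions of Theorem \ref{thm:least}. That theorem identifies the least one, but it does not rule out larger ones.

The second concerns $\ugf$ itself. Every entailment between its sentences has an interpolant in $\ugn$, but only some have one in $\ugf$. We do not know the complexity of recognising those that do.

\end{document}
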